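# When Can Multiclass Classification Be Reduced to Binary? An Exact Answer in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiclass problems are often solved by training binary classifiers separately and combining their scores, as in one-vs-all, one-vs-one and error-correcting output codes. Whether a well-designed reduction of this kind can match joint training has been debated for over two decades. We answer the question for regularized convex linear learners, with Gaussian features and a sample size proportional to the dimension. For smooth log-concave label models, reductions can approach the Bayes predictor if and only if the likelihood factorizes in an orthonormal basis. One jointly convex loss always attains it. In particular, for the multinomial logit model with at least three classes, the test error of every reduction exceeds that of joint training by a positive constant, at every sample ratio and signal strength. The constant does not depend on the code, its length, the losses, the regularizers or the decoder. The obstruction is algebraic: every separately trained weight vector is asymptotically orthogonal to certain commutators of sample covariance matrices, and the Bayes estimator is not.

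## 1 Introduction

A classifier for $k$ classes can be trained jointly, by minimizing a loss that couples all of its outputs [9]. It can also be assembled from separately trained binary classifiers [2, 13, 15]. The second approach is modular and easy to parallelize. It also leaves much freedom, since the designer chooses the number of binary problems, the classes that each one compares, the losses, and the rule that decodes the scores.

Rifkin and Klautau [19] argued from experiments that, with well-tuned regularized binary learners, even one-vs-all is as accurate as the alternatives. Other comparisons favor pairwise schemes [15] or joint training [14]. Experiments can test only a few designs, so the underlying questions have remained open. *Is there always a reduction that matches the best jointly trained classifier? Can a longer code or a better decoder make up for separate training? If not, which problems can be reduced without loss?*

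Consistency theory and order-wise bounds do not resolve differences of this size. We therefore work in the regime where the sample size and the dimension grow proportionally. The difficulty is that the binary classifiers share their training data. A decoder can exploit their correlations to cancel their errors, so a lower bound must control the whole span of the trained weights.

**Contributions.**

- We characterize the smooth log-concave models for which reductions can be optimal. They are exactly those whose likelihood factorizes in an orthonormal basis (Theorem 3.3). For every model in the class, an explicit jointly convex loss is optimal (Proposition 3.1).
- We give an explicit lower bound on the signal that any reduction loses (Theorem 3.2). The decoder may depend arbitrarily on the training set. For smooth losses and a fixed score resolution, the number of learners may be anything sublinear in the dimension, and this range cannot be enlarged.
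- We deduce a uniform gap in test error for the multinomial logit model with $k\ge3$ (Corollary 4.1). We also prove a gap to the Bayes error for noiseless labels, where every one-vs-one subproblem is linearly separable (Theorem 4.2).

**Related Work.** One-vs-all with a suitable loss is consistent over rich function classes [23]. Daniely, Sabato and Shalev-Shwartz [10] compare reductions through the approximation error and the order of the sample complexity of their hypothesis classes. Papageorgiou et al. [18] study limits on classifiers assembled from few hyperplanes. To our knowledge, no earlier statistical lower bound separates joint linear training from all codes, losses and decoders at once.

Precise high-dimensional errors are known for particular multiclass procedures [8, 16, 22]. Thrampoulidis, Oymak and Soltanolkotabi [22] express the multinomial logit test error through the correlations of the trained weights with each other and with the true parameters. We use this Gaussian representation in Appendix E. The Bayes equation (3.1) is known from [4, 8]. Optimal losses for a single output were constructed in [1, 3, 5, 21], and (3.2) is the matrix form of that construction. We include proofs of these benchmark facts because we need finer information about the posterior. They use log-concavity in the manner of [20].

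Our analysis of the binary learners uses the second-order Stein formula and derivatives of M-estimators [6]. Simultaneous diagonalizability has appeared before in weak-recovery thresholds of spectral methods for multi-index models [11, 17].

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $[A,A']=AA'-A'A$. The letter $\xi$ denotes a standard Gaussian vector. Constants $C$ do not depend on $n$.

## 2 Problem formulation

### 2.1 Data models

The parameter $\Theta\in\mathbb R^{d\times r}$ has i.i.d. $\mathcal N(0,1/d)$ entries. Given $\Theta$, the training set $\mathcal D=\{(x_i,y_i)\}_{i\le n}$ and a test pair $(x,y)$ are i.i.d. with
$$x\sim\mathcal N(0,I_d),\qquad \mathbb P\{y=c\mid x,\Theta\}=p(c\mid\Theta^Tx),\qquad c\in\{1,\dots,k\}.$$
We call $p$ the *link*. The matrix $X\in\mathbb R^{n\times d}$ has rows $x_i^T$.

**Assumption 1.** The link is positive and twice continuously differentiable. Its score $s(z,y)=\nabla_z\log p(y\mid z)$ satisfies $|s|\le K$ and $-KI\preceq\nabla_z s\preceq0$. Moreover $\mathbb E[ss^T]\succ0$ when $z\sim\mathcal N(0,I_r)$ and $y\sim p(\cdot\mid z)$.

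The last condition only removes directions on which the link does not depend. We call a link **separable** if, for some orthonormal basis $o_1,\dots,o_r$,
$$\log p(y\mid z)=\sum_{j=1}^r f_j(o_j^Tz,\,y)\qquad\text{for all }z,y.$$
Every link with $r=1$ is separable. So is a hierarchical softmax on a binary tree with one column of $\Theta$ per internal node.

**Multinomial logit model (MLM).** Let $r=k-1$, and let $b_c\in\mathbb R^r$ be the projection of the $c$-th basis vector of $\mathbb R^k$ onto $\mathbf 1^\perp\cong\mathbb R^r$. For $\mu>0$, set $p(c\mid z)\propto\exp(\mu\, b_c^Tz)$. This is the softmax model with $k$ independent $\mathcal N(0,\mu^2I_d/d)$ class vectors. It satisfies Assumption 1.

**Noiseless model.** Here $y=\arg\max_c b_c^Tz$. This link does not satisfy Assumption 1, and we treat it separately.

### 2.2 Classification algorithms

**Scalar learners.** Fix a constant $B\ge1$, as large as desired. A scalar learner returns
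$$w=\arg\min_{w'\in\mathbb R^d}\ \mathcal L(Xw')+nR(w').\tag{2.1}$$
The functions $\mathcal L$ and $R$ are finite, nonnegative and convex. They may depend on $n$, on the labels, and on an independent random seed, which we regard as part of $\mathcal D$. We require that $R$ is $B^{-1}$-strongly convex and that $\mathcal L(0)+nR(0)\le Bn$. We also require that either $\nabla\mathcal L$ is $B$-Lipschitz (a *smooth* learner) or $\mathcal L$ is $B\sqrt n$-Lipschitz.

This covers regularized least squares, logistic regression and support vector machines. The classes may be relabeled, omitted or given bounded weights in any way. An unpenalized intercept is covered by taking $\mathcal L(t)=\inf_b\sum_i\ell(t_i+b,y_i)$.

**Reductions.** A reduction trains $L$ scalar learners $W=[w_1,\dots,w_L]$. At a test point it forms the scores
$$t=W^Tx+\sigma\xi,$$
where $\sigma\ge0$ and $\xi$ is independent noise. Its prediction is an *arbitrary* measurable function of $(t,\mathcal D)$.

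One-vs-all, one-vs-one and all ternary output codes [2] have this form. Calibration and stacking are part of the decoder. Tuning over a finite grid is covered by counting each grid point as a learner.

**Joint training.** A joint learner minimizes $\sum_i\ell(\Theta'^Tx_i,y_i)+\frac d2|\Theta'|^2$ over $\Theta'\in\mathbb R^{d\times r}$, where $\ell(\cdot,y)$ is convex on $\mathbb R^r$.

### 2.3 Test error and Brier score

The *test error* of a predicted label $\hat y$ is $\mathbb P\{\hat y\ne y\}$. The *Brier score* of a predicted distribution $\hat\pi$ is $\mathbb E\sum_c(\hat\pi_c-1\{y=c\})^2$. Both risks average over $\Theta$, $\mathcal D$ and the test pair. If the label has conditional law $\pi$, the smallest conditional risks are, respectively,
$$\Psi(\pi)=1-\max_c\pi_c\qquad\text{and}\qquad\Psi(\pi)=1-|\pi|^2.$$
The *Bayes risk* is the smallest risk of any function of $(x,\mathcal D)$.

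### 2.4 High-dimensional regime

Throughout, $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$, and the link is fixed. We call a sequence of reductions **regular** if there are numbers $\rho=\rho_n>0$ such that
$$\mathbb P\{W^TW+\sigma^2I\succeq\rho^2I\}\to1,\qquad 
\frac L{\rho^2}=\begin{cases}o(n)&\text{if all learners are smooth,}\\ o(n^{1/3})&\text{otherwise.}\end{cases}\tag{2.2}$$

For fixed $L$, this holds with $\sigma=0$ whenever the smallest eigenvalue of $W^TW$ stays bounded below. It always holds with the vanishing noise $\sigma=\rho=n^{-1/7}$. Our risk bounds therefore also apply to every noise-free decoder whose risk is asymptotically unaffected by such noise. An example is voting on thresholded scores, when the norms $|w_l|$ stay bounded below.

The condition $o(n)$ cannot be relaxed to $O(n)$. The $d$ learners with $\mathcal L=0$ and $R(w)=|w-e_l|^2/2$ hand $x$ itself to the decoder.

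## 3 Results for log-concave links

Assumption 1 is in force in this section. For $0\preceq V\preceq I_r$, define the *$V$-model* by
$$\omega\sim\mathcal N(0,I-V),\qquad z=\omega+V^{1/2}\xi,\qquad y\sim p(\cdot\mid z).$$
Here $\omega$ represents the part of $z$ that the training set can predict. Let
$$Z_V(y\mid\omega)=\mathbb E_\xi\, p(y\mid\omega+V^{1/2}\xi),\qquad g_V=\nabla_\omega\log Z_V,\qquad H_V=\nabla_\omega^2\log Z_V.$$
With expectations taken in the $V$-model, set
$$F(V)=\mathbb E[g_Vg_V^T],\qquad \mathcal R(V)=\mathbb E\,\Psi\big(Z_V(\cdot\mid\omega)\big).$$
Finally, $M=\mathbb E[\Theta\mid\mathcal D]$ denotes the posterior mean.

### 3.1 Joint training

**Proposition 3.1.** *The equation*
$$V=(I+\alpha F(V))^{-1}\tag{3.1}$$
*has a unique solution, and it satisfies $0\prec V\prec I$. For either risk, the Bayes risk converges to $\mathcal R(V)$. The loss*
$$\ell_\star(u,y)=\sup_\omega\Big\{-\log Z_V(y\mid\omega)-\tfrac12(u-\omega)^TV^{-1}(u-\omega)\Big\}\tag{3.2}$$
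*is nonnegative, convex and $K$-smooth. The joint learner $\widehat\Theta$ trained with it satisfies $|\widehat\Theta-M|\to0$ in probability. The forecast $Z_V(\cdot\mid\widehat\Theta^Tx)$ and its most likely label attain the two Bayes risks in the limit.*

### 3.2 Reductions

Let $V$ solve (3.1), and write $\zeta=(z,y)$. In the $V$-model define
$$J(\zeta)=\mathbb E[VH_V(\omega,y)\mid\zeta]\in\mathbb R^{r\times r},\qquad h(\zeta)=\mathbb E[Vg_V(\omega,y)\mid\zeta]\in\mathbb R^r.$$
For independent copies $\zeta_1,\zeta_2,\zeta_3$, let
$$\kappa_V=[J(\zeta_1),J(\zeta_2)]\,h(\zeta_3),\qquad\Gamma=\mathbb E|\kappa_V|^2.\tag{3.3}$$

Asymptotically, the Bayes predictor is a function of $M^Tx$. The next theorem bounds how much of this vector is missing from the scores.

**Theorem 3.2.** *Every regular sequence of reductions satisfies*
$$\liminf_{n\to\infty}\ \mathbb E\,\big|M^Tx-\mathbb E[M^Tx\mid t,\mathcal D]\big|^2\ \ge\ \frac{\alpha^3\,\Gamma}{108}.$$

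The lost signal need not affect the test error, for example if one label is always the most likely. We say that *the Bayes rule uses every direction* if, for each $e\neq0$, there is a line parallel to $e$ on which no single label maximizes $Z_V(\cdot\mid\omega)$ at every point.

**Theorem 3.3.** *Fix any $\alpha>0$. Then $\Gamma=0$ if and only if the link is separable. Moreover:*

1. *If the link is separable, a regular reduction with $r$ smooth learners and $\sigma=0$ attains both Bayes risks in the limit.*
2. *If it is not, there is $\Delta=\Delta(p,\alpha)>0$ such that every regular sequence of reductions has Brier score at least $\mathcal R(V)+\Delta-o(1)$. The same holds for the test error if the Bayes rule uses every direction.*

The constant $\Delta$ does not depend on $L$ or $B$. The gap therefore survives if, after $n\to\infty$, the code length tends to infinity or the regularization tends to zero.

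## 4 Results for the multinomial logit and noiseless models

### 4.1 Multinomial logit model

**Corollary 4.1.** *Consider the MLM with any $\alpha,\mu>0$. If $k=2$, one scalar learner attains the Bayes error in the limit. If $k\ge3$, there is $\Delta=\Delta(k,\mu,\alpha)>0$ such that every regular sequence of reductions satisfies*
$$\liminf_n\mathbb P\{\hat y_{\rm reduction}\ne y\}\ \ge\ \lim_n\mathbb P\{\hat y_{\rm joint}\ne y\}+\Delta,$$
*where $\hat y_{\rm joint}$ is the classifier of Proposition 3.1.*

Thus the thesis of [19] is false as an exact statement, even when the linear model is correctly specified and one-vs-all is replaced by any other code. We do not claim that the gap is numerically large, and the result is compatible with the near-ties seen in experiments.

### 4.2 Noiseless model

**Theorem 4.2.** *Consider the noiseless model with $k\ge3$ and any $\alpha>0$. There is $\Delta=\Delta(k,\alpha)>0$ such that the test error of every regular sequence of reductions exceeds the Bayes error by at least $\Delta-o(1)$.*

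## 5 Proof outline: key ideas and challenges

We construct a direction that is orthogonal to every scalar learner but correlated with $M$. Orthogonality passes to linear combinations, so we never need to compute the Gram matrix of a particular code. Complete proofs are in the appendices.

**Step I: Building the test direction.** Let $P$ project onto the orthogonal complement of the columns of $\Theta$. Put $a_i=Px_i$ and $\zeta_i=(\Theta^Tx_i,y_i)$. Given $\Theta$ and all the $\zeta_i$, the $a_i$ are i.i.d. $\mathcal N(0,P)$.

Fix disjoint index sets $I_1,I_2,I_3$ of size $n_0=\lfloor n/3\rfloor$. For bounded continuous functions $\varphi,\psi,\chi$, define
$$S_j(\varphi)=\frac1d\sum_{i\in I_j}\varphi(\zeta_i)(a_ia_i^T-P),\qquad v(\chi)=\frac1d\sum_{i\in I_3}\chi(\zeta_i)a_i,$$
$$u(\varphi,\psi,\chi)=[S_1(\varphi),S_2(\psi)]\,v(\chi).\tag{5.1}$$

**Step II: A scalar learner responds through scalars.** Suppose $v=Pv$ is built without the samples in $I_j$. We show that $w^TS_jv\approx c_j\,w^Tv$, where the number $c_j$ does not depend on $v$. Applying this twice in each order gives
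$$w^Tu\approx(c_1c_2-c_2c_1)\,w^Tv=0.$$

**Step III: The posterior mean responds through matrices.** A leave-one-out argument gives the corresponding relation for $M$, with $c_j$ replaced by the matrix $\frac\alpha3\mathbb E[\varphi J]$. Hence $M^Tu$ measures the commutator in (3.3).

**Step IV: Commutation forces separability.** If $\Gamma=0$, then $V$ and all the Hessians $H_V(\omega,y)$ share an eigenbasis. The smoothed likelihood factorizes in that basis, and Gaussian deconvolution shows that the link does too.

### 5.1 Background on Gaussian and log-concave inequalities

For a density proportional to $e^{-U}$ with $\nabla^2U\succ0$, the Brascamp–Lieb inequality [7] states that
$$\operatorname{Cov}(f)\preceq\mathbb E[\nabla f\,(\nabla^2U)^{-1}\nabla f^T].$$
The Cramér–Rao inequality states that the covariance of the distribution is at least $(\mathbb E\nabla^2U)^{-1}$. If $\mathcal N(0,I/d)$ is reweighted by any log-concave function, including the indicator of a convex set, then
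$$\operatorname{Var}(f)\le\mathbb E|\nabla f|^2/d.\tag{5.2}$$

For a $C^1$ vector field $f$ with $f$ and $\nabla f$ square integrable, the second-order Stein formula [6] gives
$$\mathbb E\big(\xi^Tf(\xi)-\operatorname{div}f(\xi)\big)^2=\mathbb E|f|^2+\mathbb E\operatorname{tr}\big((\nabla f)^2\big)\le\mathbb E|f|^2+\mathbb E|\nabla f|^2.\tag{5.3}$$

The variable $N=1+\|X\|/\sqrt n$ has bounded moments of all orders, and $\mathbb P\{N>N_0\}\le e^{-n}$ for a constant $N_0$. Finally, convolution with a nondegenerate Gaussian is injective, up to null sets, on functions of polynomial growth.

## 6 Future directions

Theorem 3.2 uses only the shortest commutators, and we do not expect its constant to be sharp. Longer words in the matrices $S_j$ may reveal how the gap grows with $k$. Our proofs also leave open non-Gaussian features, links that are not log-concave, and sequential schemes in which one learner is trained on the outputs of another.

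## A Preliminaries

Assumption 1 holds in Appendices A–E, except where a lemma says otherwise.

### A.1 Identities in the $V$-model

The law of $z$ given $(\omega,y)$ is $\mathcal N(\omega,V)$ reweighted by $p(y\mid\cdot)$. Differentiation and Gaussian integration by parts give
$$g_V=\mathbb E[s\mid\omega,y],\qquad H_V=\mathbb E[\nabla s\mid\omega,y]+\operatorname{Cov}(s\mid\omega,y),\tag{A.1}$$
$$\mathbb E[z\mid\omega,y]=\omega+Vg_V,\quad\operatorname{Cov}(z,s\mid\omega,y)=VH_V,\quad\operatorname{Cov}(z\mid\omega,y)=V+VH_VV.\tag{A.2}$$
Thus $g_V$ and $H_V$ are bounded and jointly continuous in $(V,\omega)$. Since the label probabilities sum to one, $F(V)=-\mathbb EH_V$ and $\mathbb E[ss^T]=-\mathbb E\nabla s$.

For $V\succ0$, the Cramér–Rao and Brascamp–Lieb inequalities give
$$(V^{-1}+KI)^{-1}\preceq\operatorname{Cov}(z\mid\omega,y)\preceq\mathbb E[(V^{-1}-\nabla s)^{-1}\mid\omega,y]\preceq V+\frac{V\,\mathbb E[\nabla s\mid\omega,y]\,V}{1+K}.\tag{A.3}$$
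The last step applies $(1+a)^{-1}\le1-a/(1+K)$, valid on $[0,K]$, to the matrix $-V^{1/2}(\nabla s)V^{1/2}$. Comparing with (A.2), we obtain
$$0\preceq-H_V\preceq V^{-1},\qquad F(V)\succeq\frac{\mathbb E[ss^T]}{1+K}\succ0.\tag{A.4}$$

### A.2 The fixed-point equation

**Lemma A.1.** *Equation (3.1) has exactly one solution. It satisfies $0\prec V\prec I$, and it is the limit of the iterates of $V\mapsto(I+\alpha F(V))^{-1}$ started at $I$.*

*Proof.* Let $V_1\preceq V_2$ and $D=V_2-V_1$. Couple the two models by $\omega_1=\omega_2+D^{1/2}\xi'$, with the same $(z,y)$. By (A.1), $g_{V_2}=\mathbb E[g_{V_1}\mid\omega_2,y]$. Hence
$$F(V_1)-F(V_2)=\mathbb E\operatorname{Cov}(g_{V_1}\mid\omega_2,y)\succeq0.\tag{A.5}$$
The iteration map is therefore increasing, and it is continuous. Its iterates from $I$ decrease to a solution $V_2$ that dominates every solution $V_1$. Every solution is positive definite, and (A.4) then shows that it is $\prec I$.

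Suppose that $\tau=\|V_1^{-1/2}DV_1^{-1/2}\|>0$. Put $G=-H_{V_1}$ and $\tilde G=V_1^{1/2}GV_1^{1/2}$. Then $0\preceq\tilde G\preceq I$, and (3.1) gives $\alpha\mathbb E\tilde G=I-V_1$.

Apply Brascamp–Lieb to $\xi'$ given $(\omega_2,y)$. It bounds the covariance in (A.5) by the conditional expectation of
$$GD^{1/2}(I+D^{1/2}GD^{1/2})^{-1}D^{1/2}G\ \preceq\ G\big((\tau V_1)^{-1}+G\big)^{-1}G.$$
This inequality holds because $D\preceq\tau V_1$ and the map $D\mapsto(D^{-1}+G)^{-1}$ is increasing, with singular $D$ handled by continuity. Since $\alpha(F(V_1)-F(V_2))=V_1^{-1}-V_2^{-1}$, we get
$$I-V_1^{1/2}V_2^{-1}V_1^{1/2}\preceq\alpha\mathbb E\big[\tilde G(\tau^{-1}I+\tilde G)^{-1}\tilde G\big]\preceq\frac{\tau}{1+\tau}\,\alpha\mathbb E\tilde G=\frac\tau{1+\tau}(I-V_1).$$
The left side has largest eigenvalue $\tau/(1+\tau)$. This contradicts $V_1\succ0$. ∎

## B The posterior and joint training

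Write $\langle\cdot\rangle$ for the average over a posterior sample $\Theta'$, and set
$$V_n=\langle(\Theta'-M)^T(\Theta'-M)\rangle.$$
Fix an index $i$. A subscript "$-$" refers to the training set without sample $i$. Put $\omega_i=M_-^Tx_i$ and $s_i=s(\Theta'^Tx_i,y_i)$.

### B.1 Removing one sample

**Lemma B.1.** *For any log-concave link, including the noiseless one, the following hold. All limits are in probability.*

(a) *$0\preceq V_n\preceq I$, and $|M|$, $|M^Tx_i|$ and $|\omega_i|$ have bounded moments of all orders.*

(b) *$\Theta^T\Theta\to I$, $\ M^TM+V_n\to I$ and $(\Theta-M)^TM\to0$.*

(c) *$\mathbb E|M-M_-|^2\le k/d$. Consequently $V_n-V_-\to0$.*

(d) *Let $\nu$ be the law of $(\Theta'-M_-)^Tx_i$ under $\langle\cdot\rangle_-$. Its expected second moment is at most $r$, and its bounded-Lipschitz distance to $\mathcal N(0,V_-)$ tends to zero.*

*Proof.* The posterior satisfies (5.2), which gives $V_n\preceq I$. The other quantities in (a) are norms of conditional expectations of $\Theta$ or $\Theta^Tx_i$.

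For (b), use the law of large numbers and $M^TM+V_n=\mathbb E[\Theta^T\Theta\mid\mathcal D]$. The last limit is (5.2) applied to linear functions, given $\mathcal D$.

For (c), let $Z=\langle p(y_i\mid\Theta'^Tx_i)\rangle_-$. Then
$$M-M_-=Z^{-1}\big\langle(\Theta'-M_-)\,p(y_i\mid\Theta'^Tx_i)\big\rangle_-.$$
Test this against a unit matrix. Cauchy–Schwarz, (5.2) and $p^2\le p$ give $|M-M_-|^2\le1/(dZ)$. Since $Z$ is the conditional probability of the observed label given $(x_i,\mathcal D_-)$, we have $\mathbb E[1/Z]\le k$.

For (d), the expected second moment is $\mathbb E\operatorname{tr}V_-\le r$. For the convergence we follow [12]. Fix $\lambda\in\mathbb R^r$, and let $q,q'$ be independent copies of $(\Theta'-M_-)\lambda$ under $\langle\cdot\rangle_-$. Put $m=\lambda^TV_-\lambda=\langle|q|^2\rangle_-$. By (5.2),
$$\operatorname{Var}(|q|^2)\le4|\lambda|^4/d,\qquad\langle(q^Tq')^2\rangle_-\le|\lambda|^4/d.$$
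The characteristic function $\hat\nu$ therefore satisfies
$$\mathbb E_{x_i}|\hat\nu(\lambda)-e^{-m/2}|^2=\langle e^{-|q-q'|^2/2}\rangle_--2e^{-m/2}\langle e^{-|q|^2/2}\rangle_-+e^{-m}\le\frac{C|\lambda|^2}{\sqrt d}.$$
Smoothing by a small Gaussian, Fourier inversion and the second-moment bound give the claim. ∎

We will use the following consequence of (b).

**(G)** Given $(\Theta,\mathcal D_-)$, the pair $(\Theta^Tx_i,\omega_i)$ is centered Gaussian. Its covariance differs from that of $(z,\omega)$ in the $V_-$-model by a term that tends to zero in probability.

**Lemma B.2.** *With $g$ and $H$ evaluated at $(V_-,\omega_i,y_i)$, the following hold up to errors that vanish in every $L^q$, $q<\infty$:*
$$\mathbb P\{y_i=c\mid x_i,\mathcal D_-\}\approx Z_{V_-}(c\mid\omega_i),\qquad M^Tx_i\approx\omega_i+V_-g,\tag{B.1}$$
$$\langle s_i\rangle\approx g,\qquad\big\langle(\Theta'-M)^Tx_i\,s_i^T\big\rangle\approx V_-H.\tag{B.2}$$

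*Proof.* The full posterior is $\langle\cdot\rangle_-$ reweighted by $p(y_i\mid\Theta'^Tx_i)$. For each label, apply Lemma B.1(d) to the functions $p$, $zp$, $\nabla p$ and $z\nabla p^T$, translated by the tight vector $\omega_i$. These functions are locally Lipschitz and grow at most linearly, so the second-moment bound controls the tails.

The denominator $Z_{V_-}(y_i\mid\omega_i)$ is bounded away from zero in probability. Thus (A.1) and (A.2) give all four relations in probability. Both sides of each relation have bounded moments of all orders, because $s$, $g$ and $H$ are bounded and $\langle|\Theta'^Tx_i|\rangle=\mathbb E[|\Theta^Tx_i|\mid\mathcal D]$. ∎

### B.2 Proof of Proposition 3.1

**Convergence of $V_n$.** The gradient of the log posterior is $-d\,\Theta'+\sum_ix_is_i^T$. Integrating by parts against $1$ and against $\Theta'-M$ gives
$$M=\frac1d\sum_ix_i\langle s_i\rangle^T,\qquad V_n=I+\frac1d\sum_i\big\langle(\Theta'-M)^Tx_i\,s_i^T\big\rangle.\tag{B.3}$$
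Let $f$ be a continuous real function on $\{0\preceq V\preceq I\}$. Exchangeability, (B.2), Lemma B.1(c) and (G) give
$$\mathbb E[f(V_n)(V_n-I)]=\alpha\mathbb E[f(V_-)V_-H_{V_-}(\omega_i,y_i)]+o(1)=-\alpha\mathbb E[f(V_n)V_nF(V_n)]+o(1).$$
Take for $f$ each entry of the map $V\mapsto V-I+\alpha VF(V)$. It follows that $V_n-I+\alpha V_nF(V_n)\to0$ in $L^2$. By compactness and Lemma A.1, $V_n$ converges in probability to the solution $V$ of (3.1). From now on we may replace $V_-$ by $V$ in (G) and in Lemma B.2.

**Bayes risk.** Apply (B.1) to the test pair as an additional sample. Then
$$\mathbb P\{y=c\mid x,\mathcal D\}-Z_V(c\mid M^Tx)\to0\quad\text{in }L^1.\tag{B.4}$$
Since $M^TM\to I-V$, the Bayes risk tends to $\mathcal R(V)$.

**The loss.** Taking $\omega=u$ in (3.2) shows that $\ell_\star\ge0$. By (A.2) and (A.3), the objective in (3.2) is strongly concave in $\omega$. Its maximizer solves $u=\omega+Vg_V(\omega,y)$. At that point,
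$$\nabla\ell_\star(u,y)=-g_V(\omega,y),\qquad\nabla^2\ell_\star(u,y)=\operatorname{Cov}(z\mid\omega,y)^{-1}-V^{-1}.$$
By (A.3), this Hessian lies between $0$ and $KI$.

**Optimality.** Lemma B.2 now shows that $\varepsilon_i=\nabla\ell_\star(M^Tx_i,y_i)+\langle s_i\rangle$ tends to zero in $L^2$. By (B.3), the gradient of the joint objective at $M$ is $\sum_ix_i\varepsilon_i^T$. The objective is $d$-strongly convex, so
$$|\widehat\Theta-M|\le\frac{\|X\|}d\Big(\sum_i|\varepsilon_i|^2\Big)^{1/2}\to0\quad\text{in probability.}$$
By (B.4), the forecast $Z_V(\cdot\mid\widehat\Theta^Tx)$ approaches the conditional law of $y$ in $L^1$. Both excess risks are bounded by a constant times this $L^1$ distance. ∎

## C Scalar learners are orthogonal to commutators

**Lemma C.1.** *For any link, any scalar learner $w$, and $u$ as in (5.1),*
$$\mathbb E(w^Tu)^2\le\begin{cases}C/n&\text{if the learner is smooth,}\\ C/n^{1/3}&\text{otherwise.}\end{cases}$$
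*For large $n$, the constant depends only on $B$, $\alpha$ and the sup norms of $\varphi,\psi,\chi$.*

*Proof.* Condition on the seed. Comparing the objective at $w$ and at $0$ gives $|w|^2\le2B^2$ and $\mathcal L(Xw)\le Bn$. For a smooth learner, $|\nabla\mathcal L|^2\le2B\mathcal L$, so $|\nabla\mathcal L(Xw)|\le C\sqrt n$. Note also that $\|S_j\|\le CN^2$ and $|v(\chi)|\le CN$.

We first assume that $\mathcal L$ and $R$ are $C^2$, that $\nabla^2\mathcal L\preceq\beta I$ for some $\beta\ge1$, and that $|\nabla\mathcal L(Xw)|\le C\sqrt n$ for every $X$. Constants will not depend on $\beta$. Put
$$q=\nabla\mathcal L(Xw),\qquad D=\nabla^2\mathcal L(Xw),\qquad G=X^TDX+n\nabla^2R(w).$$
Then $\|G^{-1}\|\le B/n$ and $\|G^{-1/2}X^TD^{1/2}\|\le1$. Therefore $\|G^{-1}X^TD\|\le\sqrt{B\beta/n}$.

**One factor.** Fix $j\in\{1,2\}$. Let $A$ have rows $a_i^T$ for $i\in I_j$, and let $\Phi=\operatorname{diag}(\varphi(\zeta_i))_{i\in I_j}$. Let $T$ consist of the columns of $AG^{-1}X^TD$ indexed by $I_j$. Define
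$$c_j(\varphi)=-\operatorname{tr}(\Phi T)/d.$$
Both $\|T\|$ and $|c_j(\varphi)|$ are at most $CN\sqrt\beta$.

Let $v=Pv$ be a function of $\Theta$ and the samples outside $I_j$, with $|v|\le CN^3$. We claim that
$$\mathbb E\big(w^TS_j(\varphi)v-c_j(\varphi)\,w^Tv\big)^2\le C\beta/n.\tag{C.1}$$
We may assume $v\ne0$. Put $e=v/|v|$ and $\xi=Ae$. Condition on $\Theta$, all the $\zeta_i$, the samples outside $I_j$, and $A(I-ee^T)$. Then $\xi$ is standard Gaussian, and the functions $\mathcal L$ and $R$ are fixed.

By the implicit function theorem, $w$ is a $C^1$ function of $\xi$. An increment $\dot\xi$, extended by zero outside $I_j$, changes $X$ by $\dot\xi e^T$. Differentiating the optimality condition $X^Tq+n\nabla R(w)=0$ gives
$$G\dot w=-e\,(q^T\dot\xi)-(e^Tw)\,X^TD\dot\xi.$$
Hence the vector field $f(\xi)=\Phi Aw$ has Jacobian
$$\nabla f=(e^Tw)\,\Phi(I-T)-\Phi AG^{-1}e\,q_{I_j}^T.$$
The last term has rank one and norm at most $CN$. Thus $|f|^2+|\nabla f|^2\le C\beta nN^2$.

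By the definition of $S_j$, we have $d\,w^TS_j(\varphi)e=\xi^Tf-(e^Tw)\operatorname{tr}\Phi$. Substituting the trace of the Jacobian yields
$$d\big(w^TS_j(\varphi)e-c_j(\varphi)\,w^Te\big)=(\xi^Tf-\operatorname{div}f)-q_{I_j}^T\Phi AG^{-1}e.$$
Apply (5.3), multiply by $|v|^2/d^2$, and take expectations. This proves (C.1).

**Two factors.** Write $S_1=S_1(\varphi)$, $S_2=S_2(\psi)$, $c_1=c_1(\varphi)$, $c_2=c_2(\psi)$ and $v=v(\chi)$. The vector $S_2v$ does not involve the samples in $I_1$, and $S_1v$ does not involve those in $I_2$. Four applications of (C.1) give
$$w^TS_1S_2v=c_1c_2\,w^Tv+c_1\varepsilon_1+\varepsilon_2,\qquad w^TS_2S_1v=c_2c_1\,w^Tv+c_2\varepsilon_3+\varepsilon_4,$$
with $\mathbb E\varepsilon_l^2\le C\beta/n$. The leading terms cancel in the difference.

On $\{N\le N_0\}$ we have $|c_j|\le C\sqrt\beta$. On the complement, which has probability at most $e^{-n}$, we use $|w^Tu|\le CN^5$. Therefore
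$$\mathbb E(w^Tu)^2\le C\beta^2/n.\tag{C.2}$$

**Removing smoothness.** Mollifying $\mathcal L$ and $R$ at a small scale preserves the bounds above, with $2B$ in place of $B$. By strong convexity, the minimizers converge for each $X$ as the scale tends to zero. Fatou's lemma gives (C.2) without the $C^2$ assumption. Taking $\beta=B$ settles the smooth case.

If $\mathcal L$ is Lipschitz, replace it by its Moreau envelope with parameter $1/\beta$. The envelope is nonnegative, $\beta$-smooth and $B\sqrt n$-Lipschitz, and it lies within $B^2n/(2\beta)$ of $\mathcal L$. By strong convexity, the minimizer moves by at most $C/\sqrt\beta$. So $\mathbb E(w^Tu)^2\le C(\beta^{-1}+\beta^2/n)$. Take $\beta=n^{1/3}$. ∎

## D The signal lost by a reduction

### D.1 Response of the posterior mean

**Lemma D.1.** *For $u$ as in (5.1),*
$$\mathbb E[M^Tu]\to(\alpha/3)^3\,\mathbb E[\varphi(\zeta_1)\psi(\zeta_2)\chi(\zeta_3)\,\kappa_V],$$
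*where the right side uses the independent copies in (3.3).*

*Proof.* The norm $|(I-P)x_i|$ has bounded moments, and $|M-M_-|\to0$. Subtracting $M^T(I-P)x_i$ from the second relation in (B.1) therefore gives
$$M^Ta_i=M_-^Ta_i+Vg_V(\omega_i,y_i)+o(1)\quad\text{in }L^2.\tag{D.1}$$
Given $(\Theta,\mathcal D_-,\zeta_i)$, the vector $a_i$ is $\mathcal N(0,P)$. Exchangeability and (G) yield
$$\mathbb E[M^Tv(\chi)]=\frac{n_0}d\,\mathbb E[\chi(\zeta_i)M^Ta_i]\to\frac\alpha3\,\mathbb E[\chi h].\tag{D.2}$$

Now let $v$ be as in (C.1), and take $i\in I_j$. Then
$$\mathbb E[M^TS_j(\varphi)v]=\frac{n_0}d\,\mathbb E\big[\varphi(\zeta_i)\big(M^Ta_i\,a_i^Tv-M^Tv\big)\big].$$
Insert (D.1), and replace $M^Tv$ by $M_-^Tv$. Both errors vanish, since $\mathbb E(a_i^Tv)^2=\mathbb E|v|^2\le C$. The term $M_-^T(a_ia_i^T-P)v$ has conditional mean zero.

For the remaining term, note that $\omega_i=M_-^T(I-P)x_i+M_-^Ta_i$. Gaussian integration by parts in $a_i$ gives
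$$\mathbb E[\varphi(\zeta_i)Vg_V(\omega_i,y_i)\,a_i^Tv]=\mathbb E[\varphi(\zeta_i)VH_V(\omega_i,y_i)\,M_-^Tv].$$
The vector $M_-^Tv$ is determined by $(\Theta,\mathcal D_-)$. By (G), the conditional mean of $\varphi(\zeta_i)VH_V(\omega_i,y_i)$ converges boundedly in probability to $\mathbb E[\varphi J]$. Thus
$$\mathbb E[M^TS_j(\varphi)v]=\frac\alpha3\,\mathbb E[\varphi J]\;\mathbb E[M^Tv]+o(1).\tag{D.3}$$
Apply (D.3) twice to each term of the commutator, and then apply (D.2). ∎

### D.2 Proof of Theorem 3.2

**The test matrix.** Call an $\mathbb R^r$-valued function $\kappa(\zeta_1,\zeta_2,\zeta_3)$ *elementary* if each coordinate is a finite sum of products $\varphi(\zeta_1)\psi(\zeta_2)\chi(\zeta_3)$ of bounded continuous functions. Elementary functions are dense in $L^2$. Let $U=U(\kappa)\in\mathbb R^{d\times r}$ have as columns the corresponding sums of the vectors (5.1). By Lemma D.1,
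$$\mathbb E\operatorname{tr}(M^TU)\to(\alpha/3)^3\,\mathbb E[\kappa^T\kappa_V].\tag{D.4}$$

Given $\Theta$, the three groups of samples are independent. Also $\mathbb E(a_ia_i^T-P)^2=(d-r+1)P$ and $\mathbb E|a_i|^2=d-r$. Averaging over $I_1$, then $I_2$, then $I_3$ gives
$$\mathbb E\Big[\big(S_1(\varphi)S_2(\psi)v(\chi)\big)^TS_1(\varphi')S_2(\psi')v(\chi')\Big]\to(\alpha/3)^3\,\mathbb E[\varphi\varphi']\,\mathbb E[\psi\psi']\,\mathbb E[\chi\chi'].$$
The same limit holds when $S_2$ precedes $S_1$ in both factors. By the triangle inequality,
$$\limsup\mathbb E|U|^2\le4(\alpha/3)^3\,\mathbb E|\kappa|^2.\tag{D.5}$$

**The residual.** Given $\mathcal D$, the pair $(M^Tx,t)$ is Gaussian. Let $\Lambda=(W^TW+\sigma^2I)^\dagger W^TM$. Then $\mathbb E[M^Tx\mid t,\mathcal D]=\Lambda^Tt$, and the residual has covariance
$$\Sigma_n=(M-W\Lambda)^T(M-W\Lambda)+\sigma^2\Lambda^T\Lambda,\qquad0\preceq\Sigma_n\preceq M^TM.$$
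The quantity in the theorem is $\mathbb E\operatorname{tr}\Sigma_n$.

We always have $|W\Lambda|\le|M|$. On the event $\mathcal E$ in (2.2), we also have $|\Lambda|\le|M|/\rho$. Hence
$$\mathbb E\,|\operatorname{tr}(\Lambda^TW^TU)|\le\Big(\frac{\mathbb E|M|^2}{\rho^2}\sum_{l=1}^L\mathbb E|U^Tw_l|^2\Big)^{1/2}+\mathbb E\big[|M||U|\,1_{\mathcal E^c}\big].$$
This tends to zero by Lemma C.1, (2.2) and the moment bounds. Cauchy–Schwarz now gives
$$\mathbb E\operatorname{tr}(M^TU)\le(\mathbb E\operatorname{tr}\Sigma_n)^{1/2}(\mathbb E|U|^2)^{1/2}+o(1).\tag{D.6}$$
If $\Gamma=0$ there is nothing to prove. Otherwise combine (D.4)–(D.6), and let $\kappa\to\kappa_V$ in $L^2$. We obtain $\liminf\mathbb E\operatorname{tr}\Sigma_n\ge(\alpha/3)^3\Gamma/4$. ∎

## E Proofs of Theorem 3.3 and Corollary 4.1

Put $Q=I-V\succ0$.

### E.1 If $\Gamma=0$, the link is separable

Given $(z,y)$, the vector $\omega$ has law $\mathcal N(Qz,QV)$, and $QV\succ0$. So for fixed labels, $\kappa_V$ is a nondegenerate Gaussian convolution of the bounded continuous function
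$$[VH_V(\omega_1,y_1),\,VH_V(\omega_2,y_2)]\;Vg_V(\omega_3,y_3),\tag{E.1}$$
evaluated at $(Qz_1,Qz_2,Qz_3)$. If $\Gamma=0$, this convolution vanishes on an open set. It is real-analytic, so it vanishes everywhere. By injectivity, (E.1) vanishes identically.

The vectors $g_V$ span $\mathbb R^r$, because $F(V)\succ0$. Thus all the matrices $VH_V(\omega,y)$ commute with one another. By (3.1), $V=I+\alpha\mathbb E[VH_V]$ commutes with them too. Since $V$ is invertible, the symmetric matrices $V$ and $H_V(\omega,y)$ all commute. They therefore share an orthonormal eigenbasis.

In this basis, $\log Z_V(y\mid\cdot)$ has a diagonal Hessian, so it is a sum of functions of single coordinates. Hence $Z_V(y\mid\omega)Z_V(y\mid\omega')$ is invariant under each swap $\omega_j\leftrightarrow\omega_j'$. Because $V$ is diagonal, the kernel $\mathcal N(0,V)\otimes\mathcal N(0,V)$ is also invariant under these swaps. By injectivity, so is $p(y\mid z)p(y\mid z')$.

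Take logarithms in this last invariance, and differentiate in $z_j$ and $z_l$ for $l\neq j$. The result is $\partial_j\partial_l\log p(y\mid z)=0$. So the link is separable.

### E.2 Separable links

Work in the basis $o_1,\dots,o_r$. If $V'$ is diagonal, then $Z_{V'}$ is a product over coordinates, so $H_{V'}$ and $F(V')$ are diagonal. By Lemma A.1, the solution $V$ is diagonal. Then every $J(\zeta)$ is diagonal, and $\Gamma=0$.

The supremum in (3.2) also splits over coordinates, so $\ell_\star(u,y)=\sum_j\ell_j(u_j,y)$. Each $\ell_j$ is convex, $K$-smooth and bounded below. After adding constants, the columns of $\widehat\Theta$ are therefore $r$ smooth scalar learners. Their Gram matrix tends to $Q\succ0$, so the reduction is regular with $\sigma=0$. Proposition 3.1 proves part 1.

### E.3 From lost signal to excess risk

**Lemma E.1.** *Let $0\preceq\Sigma\preceq Q$ with $\Sigma\neq0$. Then $\mathcal R(V+\Sigma)>\mathcal R(V)$ for the Brier score. The same holds for the test error if the Bayes rule uses every direction.*

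*Proof.* Write $\omega=\omega'+\Sigma^{1/2}\xi$ with $\omega'\sim\mathcal N(0,Q-\Sigma)$. Then $Z_{V+\Sigma}(\cdot\mid\omega')=\mathbb E[Z_V(\cdot\mid\omega)\mid\omega']$. Since $\Psi$ is concave, Jensen's inequality gives the weak inequality. Suppose that equality holds, and pick $e\ne0$ in the range of $\Sigma$.

For the Brier score, strict concavity and continuity force $Z_V$ to be constant along $e$. This contradicts $F(V)\succ0$.

For the test error, equality means that for almost every $\omega'$, one label maximizes $Z_V$ on all of $\omega'+\operatorname{range}(\Sigma)$. Consider the set of $\omega$ for which one label is optimal on the whole line $\omega+\mathbb Re$. This set is closed and has full $\mathcal N(0,Q)$ measure, so it is all of $\mathbb R^r$. This contradicts the hypothesis. ∎

*Proof of part 2.* By Section E.1, $\delta=\alpha^3\Gamma/108$ is positive. By (B.4), the risk of any decoder is at least
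$$\mathbb E\,\Psi\big(\mathbb E[Z_V(\cdot\mid M^Tx)\mid t,\mathcal D]\big)-o(1).$$
Given $\mathcal D$, the vector $M^Tx$ is the sum of $\Lambda^Tt\sim\mathcal N(0,M^TM-\Sigma_n)$ and a $\mathcal N(0,\Sigma_n)$ vector independent of $t$.

Pass to any subsequence along which $\Sigma_n$ converges in law, say to $\Sigma$. Then $0\preceq\Sigma\preceq Q$, and the displayed bound converges to $\mathbb E\mathcal R(V+\Sigma)$. Theorem 3.2 and uniform integrability give $\mathbb E\operatorname{tr}\Sigma\ge\delta$. Since $\operatorname{tr}\Sigma\le r$, it follows that $\mathbb P\{\operatorname{tr}\Sigma\ge\delta/2\}\ge\delta/(2r)$. So the claim holds with
$$\Delta=\frac\delta{2r}\min\big\{\mathcal R(V+\Sigma)-\mathcal R(V):\ 0\preceq\Sigma\preceq Q,\ \operatorname{tr}\Sigma\ge\delta/2\big\}.$$
This is positive by Lemma E.1 and compactness, and it depends only on $(p,\alpha)$. ∎

### E.4 Proof of Corollary 4.1

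For $k=2$ we have $r=1$, so the link is separable. Let $k\ge3$. On $\mathbf 1^\perp$,
$$\nabla^2\log p(y\mid z)=-\mu^2(\operatorname{diag}\pi-\pi\pi^T),\qquad\pi=p(\cdot\mid z).$$
Let $\pi$ approach the uniform laws on $\{1,2\}$ and on $\{2,3\}$. The Hessian then approaches nonzero multiples of $(b_1-b_2)(b_1-b_2)^T$ and $(b_2-b_3)(b_2-b_3)^T$. These matrices do not commute, so the link is not separable.

It remains to check that the Bayes rule uses every direction. Fix $e\ne0$. As $a\to+\infty$, $Z_V(c\mid ae)\to0$ unless $c$ maximizes $b_c^Te$. As $a\to-\infty$, it tends to zero unless $c$ minimizes $b_c^Te$. No label does both, because the numbers $b_c^Te$ are not all equal. An optimal label has probability at least $1/k$, so no label is optimal on the whole line $\mathbb Re$. Theorem 3.3 and Proposition 3.1 complete the proof. ∎

## F Noiseless labels (Proof of Theorem 4.2)

Lemmas B.1 and C.1 and fact (G) hold for this link. We do not identify the limit of $V_n$. Instead we argue uniformly over compact subsets of $\mathcal O=\{0\prec V\prec I\}$.

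**The laws of $V_n$ are asymptotically tight in $\mathcal O$.** The posterior covariances of the $d$ rows of $\Theta$ sum to $V_n$. By subadditivity of entropy and concavity of $\log\det$, the posterior entropy is at most $\frac d2\log\det(2\pi eV_n/d)$. The mutual information between $\Theta$ and $\mathcal D$ is at most $n\log k$. Hence
$$\mathbb E[-\log\det V_n]\le2(n/d)\log k.$$
Together with $V_n\preceq I$, this keeps the smallest eigenvalue of $V_n$ away from zero in probability.

Next let $Y=\frac1n\sum_ix_ib_{y_i}^T$, so that $|Y|\le N$. By the law of large numbers and permutation symmetry, $\Theta^TY\to c_0I$, where $c_0=\mathbb E\max_cb_c^Tz/r>0$. By (5.2), $(\Theta-M)^TY\to0$. Thus $M^TM\succeq c_1I$ with probability tending to one, for a constant $c_1>0$. By Lemma B.1(b), the largest eigenvalue of $V_n$ stays away from one.

**Leave-one-out relations.** For $V\in\mathcal O$, the function $Z_V$ is positive and smooth, and it is log-concave by Prékopa's theorem. The first and third identities in (A.2) still hold, so $-V^{-1}\preceq H_V\preceq0$. The functions $g_V$ and $H_V$ are jointly continuous in $(V,\omega)$, and $g_V$ grows at most linearly in $\omega$, locally uniformly in $V$.

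The class boundaries are Lebesgue-null. Lemma B.1(d), applied to $p$ and $zp$, therefore gives (B.1) in probability.

Let $f$ be a continuous matrix-valued function with compact support in $\mathcal O$. After multiplication by $f(V_-)$, relation (D.1) holds in $L^2$ with $V_-$ in place of $V$. The factor $f(V_-)$ is fixed under the conditioning in the proof of Lemma D.1, and $f(V_n)-f(V_-)\to0$. That proof thus gives
$$\mathbb E[f(V_n)M^Tv(\chi)]=\tfrac\alpha3\,\mathbb E[f(V_n)h_\chi(V_n)]+o(1),$$
$$\mathbb E[f(V_n)M^TS_j(\varphi)v]=\tfrac\alpha3\,\mathbb E[f(V_n)J_\varphi(V_n)M^Tv]+o(1).$$
Here $h_\chi(V)=\mathbb E[\chi h]$ and $J_\varphi(V)=\mathbb E[\varphi J]$ are computed in the $V$-model, and both are continuous on $\mathcal O$. Iterating, we find that for scalar $f$ and elementary $\kappa$,
$$\mathbb E[f(V_n)\operatorname{tr}(M^TU(\kappa))]=(\alpha/3)^3\,\mathbb E[f(V_n)\gamma_\kappa(V_n)]+o(1),\tag{F.1}$$
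where $\gamma_\kappa(V)=\mathbb E[\kappa^T\kappa_V]$ is continuous on $\mathcal O$.

**The kernel $\kappa_V$ is nonzero for every $V\in\mathcal O$.** Suppose otherwise. Each class region has nonempty interior, so the analyticity argument of Section E.1 shows that (E.1) vanishes identically.

The argument of Section E.4 shows that the Bayes rule of the $V$-model uses every direction. In particular, the vectors $g_V$ span $\mathbb R^r$. So the symmetric matrices $V^{1/2}H_V(\omega,y)V^{1/2}$ commute.

In suitably rotated coordinates $V^{-1/2}z$, the smoothing kernel is standard Gaussian and each $Z_V(c\mid\cdot)$ is a product. Let $\mathcal C_c$ be the open convex cone of class $c$. The swap argument of Section E.1 shows that $\mathcal C_c\times\mathcal C_c$ is invariant under each coordinate swap up to a null set. Since it is open and convex, it is exactly invariant.

Each $\mathcal C_c$ is then a product of intervals in these coordinates, so the facets of all the cones have at most $r=k-1$ normal directions. But their normals $b_c-b_{c'}$ give $k(k-1)/2>k-1$ distinct directions. This is a contradiction.

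**Conclusion.** Choose a compact $\mathcal K\subset\mathcal O$ with $\mathbb P\{V_n\in\mathcal K\}\ge1/2$ for large $n$. Each point of $\mathcal K$ has a neighborhood on which $\gamma_\kappa\ge1$ for some elementary $\kappa$. Take a finite subcover, with kernels $\kappa_j$, and a subordinate partition of unity $f_j\ge0$ on $\mathcal K$. Set
$$U=\sum_jf_j(V_n)\,U(\kappa_j).$$
By (F.1), $\liminf\mathbb E\operatorname{tr}(M^TU)\ge(\alpha/3)^3/2$. The moments of $|U|$ are bounded, and Lemma C.1 applies to each $U(\kappa_j)$. So (D.6) holds, and $\liminf\mathbb E\operatorname{tr}\Sigma_n\ge\delta$ for some $\delta>0$ that does not depend on the reduction.

Choose a compact $\mathcal K'\subset\mathcal O$ with $\limsup\mathbb P\{V_n\notin\mathcal K'\}\le\delta/(4r)$. Pass to any subsequence along which $(V_n,\Sigma_n)$ converges in law, say to $(V,\Sigma)$. By the first relation in (B.1) and the argument of Section E.3, the limiting excess over the Bayes error is at least $\mathbb E[\mathcal R(V+\Sigma)-\mathcal R(V)]$.

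This integrand is nonnegative. With probability at least $\delta/(4r)$, we have both $V\in\mathcal K'$ and $\operatorname{tr}\Sigma\ge\delta/2$. On the compact set defined by these conditions and by $0\preceq\Sigma\preceq I-V$, the integrand is continuous. It is positive there by the test-error part of Lemma E.1, whose proof uses only the continuity of $Z_V$, the bound $I-V\succ0$, and the fact that the Bayes rule uses every direction. Its minimum on that set, multiplied by $\delta/(4r)$, is the required $\Delta$. ∎
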